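\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{First-order Methods Can Almost Always Converge to Saddle Points:\\ A Sharp Threshold for Hessian Discontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods avoid the strict saddles of a $C^2$ function from almost every initial point. We determine how much continuity of the Hessian this requires. Suppose that near a critical point in $\R^d$ the Hessian stays within $\delta$ of a matrix with smallest eigenvalue $-\gamma$. For small step-sizes, gradient descent and the proximal point algorithm avoid the point if $\delta<\gamma/d$, and can converge to it from an open set if $\delta>\gamma/d$. We also give the exact threshold as a function of the step-size. We then construct a coercive, twice differentiable function with bounded Hessian and $\delta=O(\gamma/d)$ at every saddle. On this one function, gradient descent, proximal point, coordinate descent and block coordinate descent all converge to strict saddles, for every admissible step-size and every initial point outside a hyperplane.
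\end{abstract}

\section{Introduction}

A direction of negative curvature is usually taken as a guarantee that a randomly initialized descent method will not end at a saddle point. For $C^2$ objectives this is a theorem of Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht \cite{lee}. Their proof needs a continuous Hessian in order to apply the stable manifold theorem. Many objectives have a Lipschitz gradient and a discontinuous Hessian, among them Moreau envelopes and squared hinge losses. One might expect a discontinuity to be harmless when it is a small fraction of the negative curvature, since the objective is then strongly concave along a fixed direction near the saddle.

We show that no fixed fraction is harmless in all dimensions, and that for small steps the critical fraction in $\R^d$ is exactly $1/d$. Let the Hessian near a critical point stay within $\delta$, in operator norm, of a matrix with smallest eigenvalue $-\gamma$. For gradient descent with step-size $\alpha$, the deciding quantity is
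\[
\Delta=\prod_{j=1}^d\bigl(1+\alpha\gamma-(2j-1)\alpha\delta\bigr).
\]
If $\Delta>1$, all such saddles are avoided. If $\Delta<1$, one of them can attract an open set (Theorem~\ref{thm:threshold}). The threshold also has a meaning for $C^\infty$ objectives: it decides whether the escape time can be bounded uniformly in terms of $\gamma$ and $\delta$ (Corollary~\ref{cor:smooth}).

A constant factor beyond the threshold, the conclusion of \cite{lee} can be reversed. Theorem~\ref{thm:always} gives a coercive, twice differentiable function whose only critical points are its global minimizer and strict saddles. Were it $C^2$, the methods would find the minimizer with probability one. Instead, four of the methods in \cite{lee} find it with probability zero, at every step-size that \cite{lee} permits.

\subsection{Related work}

Almost sure avoidance was proved for gradient descent in \cite{lee16,pp17} and for a wider family of methods in \cite{lee}. It has since been extended to larger and generic step-sizes \cite{sm,mb1}, vanishing step-sizes \cite{ppw,mb2}, a line search \cite{mb1}, and random coordinate selection \cite{cll}. These results assume that the objective is at least $C^2$. The counterexamples in \cite{sm,mb1} use one exceptional step-size, at which the iteration collapses an open set.

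The closest earlier example is due to Davis and Drusvyatskiy \cite[Section 1.1]{dd}. They show that gradient descent on a $C^1$ function can converge, from a set of positive measure, to a critical point that has a direction of quadratic decrease. Their function is convex on the attracting cone, so the iterates never meet negative curvature. In our examples, \emph{every} Hessian near the saddle is negative in the \emph{same} direction, and these Hessians can be arbitrarily close to one another. Guan and So \cite{gs} prove lower bounds for deterministic second-order optimization of functions with Lipschitz gradient; these concern finitely many queries, not limits from a random start. Du et al.\ \cite{du} show that a chain of smooth saddles can delay gradient descent exponentially, though it eventually escapes them all.

Several ideas below come from dynamical systems. Invariant manifolds persist under Lipschitz perturbations that are small relative to a spectral gap \cite{hps}. A gap argument alone gives avoidance up to about $\delta=\gamma/(2d)$. To reach the sharp constant we measure volumes with an indefinite quadratic form, in the spirit of \cite{woj}. Mixing growth rates by small rotations when there is no gap goes back to Millionshchikov \cite{mil}, and is central to \cite{bdp,bv}. Prescribing derivatives along an orbit is the idea of Franks' lemma \cite{franks}. Here the perturbations must be Hessians and must respect an exact norm bound. To our knowledge, the threshold and both constructions are new.

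\subsection{Organization}

Section~\ref{sec:prelim} defines the saddles and methods under study, and Section~\ref{sec:intuition} explains the constant $1/d$. Section~\ref{sec:general} proves a criterion for expansion of volume and constructs contracting loops of Hessians. Section~\ref{sec:algs} derives the threshold and the global example from these two tools. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $\vol$ for Lebesgue measure. Smooth means $C^\infty$. The objective $f:\R^d\to\R$ always has an $L$-Lipschitz gradient. A \emph{strict saddle} is a critical point at which the Hessian exists and has a negative eigenvalue.

\begin{definition}[$(\gamma,\delta)$-saddle]\label{def:saddle}
Let $0<\delta<\gamma$. A critical point $x^*$ is a $(\gamma,\delta)$-saddle if there is a symmetric matrix $H$, with $\norm H\le L$ and $\lambda_{\min}(H)\le-\gamma$, such that $x\mapsto\nabla f(x)-Hx$ is $\delta$-Lipschitz on a closed ball centered at $x^*$.
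\end{definition}

Equivalently, $\norm{\nabla^2f-H}\le\delta$ almost everywhere on the ball. A strict saddle of a $C^2$ function is a $(\gamma,\delta)$-saddle for some $\gamma$ and all small $\delta$.

The methods have the form $x_{k+1}=g(x_k)$.
\begin{itemize}
\item \emph{Gradient descent:} $g(x)=x-\alpha\nabla f(x)$.
\item \emph{Proximal point:} $g(x)=\arg\min_y f(y)+|y-x|^2/(2\alpha)$. This problem is strongly convex whenever we use it, so $g(x)$ is the unique solution of $y+\alpha\nabla f(y)=x$.
\item \emph{Block coordinate descent:} $g=g_b\circ\dots\circ g_1$, where $g_i(x)=x-\alpha P_i\nabla f(x)$ and $P_1,\dots,P_b$ project onto the blocks of an ordered partition of the coordinates.
\item \emph{Coordinate descent:} the previous method with blocks of size one.
\end{itemize}
On the quadratic $\frac12x^TBx$ each method is linear, and we call its matrix $J(B)$. For diagonal $B$ we have $J(B)=\diag(\mu(B_{ii}))$, where
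\[
\mu(\lambda)=(1+\alpha\lambda)^{-1}\ \text{ for proximal point},\qquad \mu(\lambda)=1-\alpha\lambda\ \text{ for the other methods}.
\]

We change Hessians locally with a logarithmic cutoff. For every $\eps>0$ there is a smooth function $\zeta$ with values in $[0,1]$, supported in the unit ball and equal to one near the origin, such that $|x||\nabla\zeta|+|x|^2\norm{\nabla^2\zeta}\le\eps$. Indeed, take $\zeta(x)=\zeta_0(\eps'\log|x|)$ with $\eps'$ small, where $\zeta_0$ decreases smoothly from one to zero on $[-2,-1]$. By the product rule, for every symmetric $X$ and $r>0$,
\begin{equation}\label{eq:cutoff}
\norm{\nabla^2\bigl[\tfrac12\zeta(x/r)\,x^TXx\bigr]-\zeta(x/r)X}\le2\eps\norm X .
\end{equation}

\section{Intuition}\label{sec:intuition}

Take an orbit of gradient descent that converges to a saddle, and a small displacement from it. At step $k$ the displacement is multiplied by $I-\alpha B_k$, where $B_k$ is the current Hessian. The orbit attracts its neighbors if these products contract fast enough.

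Suppose that all $B_k$ lie within $\delta$ of $H=\diag(\lambda_1,\dots,\lambda_d)$, with $-\gamma=\lambda_1\le\dots\le\lambda_d$. If $\lambda_{i+1}-\lambda_i<2\delta$, we can afford to make these two eigenvalues equal. The iteration then has no preferred direction in the plane of $e_i$ and $e_{i+1}$, and tiny further perturbations can steer a displacement from one axis to the other. If $\lambda_{i+1}-\lambda_i\ge2\delta$, an invariant cone prevents this.

The most favorable spectrum is therefore a ladder with spacing just under $2\delta$. Every displacement can be carried along the ladder and made to spend equal time on each rung. While it rests, we can also add almost $\delta I$ to the Hessian. The average curvature that it experiences is then close to
\[
\frac1d\sum_{j=1}^d\bigl(-\gamma+(2j-1)\delta\bigr)=d\delta-\gamma,
\]
which is positive exactly when $\delta>\gamma/d$. We must show that no other strategy does better. We must also make the steering exact, because an error left in the direction $e_1$ would grow exponentially.

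\section{Expansion and Contraction near a Fixed Point}\label{sec:general}

\subsection{Expansion of Volume}

The following theorem takes the place of the stable manifold theorem. It does not require $g$ to be differentiable.

\begin{theorem}\label{thm:volume}
Let $g:\R^d\to\R^d$ be Lipschitz and let $\Omega$ be a closed ball of radius $r$. Let $A=\diag(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$, and let
\[
Q(v)=\sum_{i\le k}q_iv_i^2-\sum_{i>k}q_iv_i^2,\qquad q_i>0,\quad 1\le k\le d.
\]
Suppose that
\begin{equation}\label{eq:cone}
Q\bigl(g(x)-g(y)\bigr)\ge Q\bigl(A(x-y)\bigr)\quad\text{whenever } x,y,g(x),g(y)\in\Omega .
\end{equation}
Then $K=\{x:x,g(x),\dots,g^N(x)\in\Omega\}$ satisfies $\vol(K)\le(2r)^d(a_1\cdots a_k)^{-N}$.
\end{theorem}

\begin{proof}
Put $\Lambda=a_1\cdots a_k$. Identify $Q$ with its matrix, and write $Q=\diag(Q_1,-Q_2)$ and $A=\diag(A_1,A_2)$ with first blocks of size $k$. We claim that if $Z$ is a $d\times k$ matrix with $Z^TQZ\succ0$, then
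\begin{equation}\label{eq:gram}
(AZ)^TQ(AZ)\succ0\quad\text{and}\quad\det\bigl((AZ)^TQ(AZ)\bigr)\ge\Lambda^2\det(Z^TQZ).
\end{equation}
Diagonal rescalings commute with $A$, so for this claim we may take all $q_i=1$. Then $Z=\binom{I}{\Gamma}Y$ with $Y$ invertible and $\norm\Gamma<1$, and $AZ=\binom{I}{\Gamma'}A_1Y$ with $\Gamma'=A_2\Gamma A_1^{-1}$. Since $\norm{A_2}\|A_1^{-1}\|\le1$, each singular value of $\Gamma'$ is at most the corresponding one of $\Gamma$. Hence $I-\Gamma'^T\Gamma'\succ0$ and $\det(I-\Gamma'^T\Gamma')\ge\det(I-\Gamma^T\Gamma)$, which proves \eqref{eq:gram}.

Fix the last $d-k$ coordinates, and let $K'$ be the resulting $k$-dimensional slice of $K$. By the theorems of Lebesgue and Rademacher, almost every point of $K'$ is a density point at which the restrictions of $g^0,\dots,g^N$ to the slice are differentiable. Call their derivatives $Z_0,\dots,Z_N$. At a density point every direction is a limit of secant directions within $K'$, so \eqref{eq:cone} gives
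\[
Z_{n+1}^TQZ_{n+1}\succeq(AZ_n)^TQ(AZ_n).
\]
Since $Z_0^TQZ_0=Q_1$, induction with \eqref{eq:gram} shows that $Z_N^TQZ_N$ is positive definite, with determinant at least $\Lambda^{2N}\det Q_1$.

Let $\pi$ be the projection onto the first $k$ coordinates. We have $Z_N^TQZ_N\preceq(\pi Z_N)^TQ_1(\pi Z_N)$, and therefore $|\det(\pi Z_N)|\ge\Lambda^N$. Moreover, $\pi\circ g^N$ is injective on $K'$. Indeed, distinct $x,y\in K'$ have $Q(x-y)>0$, and $Q(Av)\ge a_k^2Q(v)$ for all $v$, so $Q(g^N(x)-g^N(y))>0$. The image of $K'$ lies in a cube of side $2r$. By the area formula, $K'$ has measure at most $(2r)^k\Lambda^{-N}$. Integrating over the slices finishes the proof.
\end{proof}

We will verify \eqref{eq:cone} with the next inequality.

\begin{lemma}\label{lem:ineq}
Let $\eps>0$, let $C=\diag(c_1,\dots,c_d)$ with $c_i>0$, and let $S$ be a set of indices on which $c_i>\eps$. If $z=Cv+e$ with $|e|\le\eps|v|$, then
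\[
\sum_{i\in S}\frac{z_i^2}{c_i-\eps}-\sum_{i\notin S}\frac{z_i^2}{c_i+\eps}\ \ge\ \sum_{i\in S}(c_i-\eps)v_i^2-\sum_{i\notin S}(c_i+\eps)v_i^2 .
\]
\end{lemma}

\begin{proof}
For real numbers $c,v,e$ we have the identities
\begin{align*}
(cv+e)^2&=(c-\eps)(cv^2-e^2/\eps)+(c/\eps)(\eps v+e)^2\\
&=(c+\eps)(cv^2+e^2/\eps)-(c/\eps)(\eps v-e)^2 .
\end{align*}
Use the first for $i\in S$ and the second for $i\notin S$. The left side of the lemma is then at least $\sum_{i\in S}c_iv_i^2-\sum_{i\notin S}c_iv_i^2-|e|^2/\eps$, and $|e|^2/\eps\le\eps|v|^2$.
\end{proof}

\subsection{Contracting Loops of Hessians}

\begin{theorem}\label{thm:loop}
Fix one of the four methods and a step-size $\alpha$. Let $H=\diag(\lambda_1,\dots,\lambda_m)$ with $0\le\lambda_{i+1}-\lambda_i<2\delta$, and let $\cB=\{B=B^T:\norm{B-H}<\delta\}$. Suppose that $\alpha\norm H<1$, and that some diagonal $D\in\cB$ has $\alpha\norm D<1$ and $\det J(D)<1$. Then there are an integer $n$ and a smooth $n$-periodic map $B:\R\to\cB$ such that, for all $t$, we have $\alpha\norm{B(t)}<1$ and
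\[
\norm{J(B(t+n-1))\cdots J(B(t+1))\,J(B(t))}\le\tfrac14 .
\]
\end{theorem}

\begin{proof}
We construct $B(t)$ together with orthogonal matrices $R(t)$ such that
\begin{equation}\label{eq:tri}
R(t+1)^TJ(B(t))R(t)\ \text{ is upper triangular for all } t.
\end{equation}
This is automatic when $B(t)$ is diagonal and $R(t+1)=R(t)$ is a signed permutation matrix.

\emph{Steering in a plane.} Fix $i<m$, and let $\Pi$ be the span of $e_i$ and $e_{i+1}$. Let $D_i\in\cB$ be obtained from $H$ by replacing both $\lambda_i$ and $\lambda_{i+1}$ with their mean $\bar\lambda$. If $X$ is a small symmetric matrix supported on $\Pi$, then $J(D_i+X)$ preserves $\Pi$ and each of the other coordinate axes. On $\Pi$ it equals
\[
\mu(\bar\lambda)I-\beta\begin{bmatrix}X_{11}&pX_{12}\\ qX_{12}&X_{22}\end{bmatrix}+O(\norm X^2),\qquad\beta,p,q>0 .
\]
For gradient descent, and when $i$ and $i+1$ share a block, $\beta=\alpha$ and $p=q=1$. For proximal point, $\beta=\alpha\mu(\bar\lambda)^2$ and $p=q=1$. When $i$ and $i+1$ lie in different blocks, multiplying the two updates gives $\beta=\alpha$ and $\{p,q\}=\{1,1-\alpha\bar\lambda\}$.

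In $\Pi$, let $v(\theta)=(\cos\theta,\sin\theta)$ and $v^\perp(\theta)=(-\sin\theta,\cos\theta)$. Define $X_\theta$ by $X_{11}=0$, $X_{22}=\sin\theta\cos\theta$ and $X_{12}=q\cos^2\theta-p\sin^2\theta$. Consider the equation
\begin{equation}\label{eq:steer}
v^\perp(\psi)^TJ(D_i+yX_\theta)\,v(\theta)=0
\end{equation}
for the scalar $y$. It holds at $\psi=\theta$, $y=0$, where the derivative of its left side in $y$ is
\[
-\beta\bigl[\sin^2\theta\cos^2\theta+(q\cos^2\theta-p\sin^2\theta)^2\bigr]\ne0 .
\]
By the implicit function theorem and compactness, there is a smooth solution $y(\theta,\psi)$ for $|\psi-\theta|\le\eps$, with $y(\theta,\theta)=0$. We take $\eps>0$ so small that, for every $i$, the matrix $D_i+yX_\theta$ lies in $\cB$ and has norm less than $1/\alpha$.

\emph{Exchanging two axes.} Suppose that $R(0)$ is a signed permutation matrix, so that exactly two of its columns lie in $\Pi$. Fix a large integer $T_0$. Choose a smooth $\theta(t)$ with $|\dot\theta|\le\eps$ that is constant for $t\le3$ and for $t\ge T_0-3$. It runs from $0$ to $\pi/2$ if the earlier of the two columns is $\pm e_i$, and from $\pi/2$ to $0$ otherwise. Let the earlier column follow $\pm v(\theta(t))$ and the later one follow $\pm v^\perp(\theta(t))$, and keep the others fixed.

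On $[1,T_0-1]$ set
\[
B(t)=D_i+y\bigl(\theta(t),\theta(t+1)\bigr)X_{\theta(t)} .
\]
On $[0,1]$ let $B$ move smoothly along the segment from $D$ to $D_i$, and on $[T_0-1,T_0]$ let it move back, being constant near the endpoints. By \eqref{eq:steer}, $J(B(t))$ maps the earlier column at time $t$ to a multiple of that column at time $t+1$. It maps the later column into $\Pi$. Thus \eqref{eq:tri} holds, and at time $T_0$ the two columns have exchanged axes.

\emph{The loop.} One round consists of a rest at $B=D$ for an integer time $T$, followed by $m-1$ exchanges that shift the axes cyclically. After $m$ rounds, which take time $P=mT+m(m-1)T_0$, each column has rested once on each axis, and $R(P)=R(0)\Sigma$ for a diagonal sign matrix $\Sigma$. Extend by $B(t+P)=B(t)$ and $R(t+P)=R(t)\Sigma$.

Let $M(t)=J(B(t+P-1))\cdots J(B(t))$. By \eqref{eq:tri}, $R(t)^TM(t)R(t)$ is upper triangular. Modulo $P$, each half-open resting interval contains exactly $T$ of the times $t,\dots,t+P-1$. Each diagonal entry therefore has modulus at most $C(\det J(D))^T$, where $C$ accounts for the exchanges and does not depend on $T$ or $t$. Fix $T$ so that this is at most $1/2$. The powers of a bounded family of triangular matrices with such diagonals tend to zero uniformly. Hence $\|M(t)^\ell\|\le1/4$ for some $\ell$ and all $t$, and we take $n=\ell P$.
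\end{proof}

\section{Application to Optimization}\label{sec:algs}

\subsection{Gradient Descent and Proximal Point}

\begin{assumption}\label{ass:step}
The method is gradient descent or proximal point, $0<\delta<\gamma$, and $\alpha(\gamma+2d\delta)<1$.
\end{assumption}

Under this assumption, the product
\[
\Delta=\prod_{j=1}^d\mu\bigl(-\gamma+(2j-1)\delta\bigr)
\]
has positive, decreasing factors.

\begin{proposition}\label{prop:escape}
Under Assumption~\ref{ass:step}, let $\Delta>1$ and $\alpha<1/L$. Let $\Omega$ be a ball of radius $r$ as in Definition~\ref{def:saddle}. Then
\[
\vol\{x_0:x_0,\dots,x_N\in\Omega\}\le(2r)^d\Delta^{-N/d}.
\]
\end{proposition}

\begin{proof}
Both methods commute with rotations, so let $H=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$. Let $k$ be the first index with $\lambda_{k+1}-\lambda_k\ge2\delta$, or $k=d$ if there is none. Put
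\[
a_i=\mu(\lambda_i+\delta)\ \ (i\le k),\qquad a_i=\mu(\lambda_i-\delta)\ \ (i>k),\qquad q_i=1/a_i .
\]
The arguments of $\mu$ are nondecreasing in $i$, and $\lambda_i+\delta\le-\gamma+(2i-1)\delta$ for $i\le k$. Together with $\alpha\norm H<1$, this gives $a_1\ge\dots\ge a_d>0$. It also shows that $a_1\cdots a_k$ is at least the product of the $k$ largest factors of $\Delta$, which is at least $\Delta^{k/d}\ge\Delta^{1/d}$.

Apply Lemma~\ref{lem:ineq} with $\eps=\alpha\delta$. For gradient descent, take $C=I-\alpha H$, $v=x-y$, $z=g(x)-g(y)$ and $S=\{1,\dots,k\}$. For proximal point, take $C=I+\alpha H$, $v=g(x)-g(y)$, $z=x-y$ and $S=\{k+1,\dots,d\}$. In both cases the conclusion is \eqref{eq:cone}, and Theorem~\ref{thm:volume} applies.
\end{proof}

\begin{proposition}\label{prop:trap}
Under Assumption~\ref{ass:step}, let $\Delta<1$. There is an objective with $L=\gamma+2d\delta$, smooth away from the origin, that has a $(\gamma,\delta)$-saddle at the origin, with $\nabla f(x)-Hx$ being $\delta$-Lipschitz on all of $\R^d$. The iterates converge to this saddle from every point of some ball $U$, for the step-size $\alpha$ and for all step-sizes close to it.
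\end{proposition}

\begin{proof}
For $\delta'<\delta$, let $H$ be diagonal with entries $\lambda_j=-\gamma+2(j-1)\delta'$, and let $D=H+\delta'I$. If $\delta'$ is close to $\delta$, then $\det J(D)<1$. Theorem~\ref{thm:loop} provides a loop $B$ and an integer $n$.

The inequality $\det J(D)<1$ forces $\lambda_d+\delta'>0$. The intervals $(\lambda_j-\delta,\lambda_j+\delta)$ overlap, so one of them, say the $i$th, contains zero. Replace $\lambda_i$ in $H$ with a number $\sigma>0$ so small that the resulting matrix $H_0$ lies in $\cB$ and that $\omega=\mu(\sigma)\in(0,1)$ has $\omega^n>1/2$. The points $y_k=\omega^ke_i$ form an orbit of the method on $\frac12x^TH_0x$. Define
\begin{equation}\label{eq:bumps}
f(x)=\tfrac12x^TH_0x+\tfrac12\sum_{k\in\mathbb Z}\zeta\Bigl(\frac{x-y_k}{r_k}\Bigr)(x-y_k)^T\bigl(B(k)-H_0\bigr)(x-y_k),\qquad r_k=\frac{(1-\omega)\omega^k}{3}.
\end{equation}
The terms of the sum have disjoint supports, and $B(k)$ takes finitely many values in the open convex set $\cB$. By \eqref{eq:cutoff} with $\eps$ small, $\nabla^2f(x)\in\cB$ for all $x\ne0$. Also $f(x)=O(|x|^2)$ and $\nabla f(x)=O(|x|)$. Thus $f$ is $C^1$, the origin is critical, and $\nabla f(x)-Hx$ is $\delta$-Lipschitz. The gradient has Lipschitz constant at most $\norm H+\delta\le\gamma+2d\delta$.

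We have $\nabla f(y_k)=H_0y_k$ and $\nabla^2f(y_k)=B(k)$. So $(y_k)$ is still an orbit, and the differential of $g$ at $y_k$ is $J(B(k))$ for gradient descent and $J(B(k+1))$ for proximal point. The map $G=\omega^{-n}g^n$ fixes $y_0$, and its differential there has norm less than $1/2$. It therefore maps a small closed ball $U\not\ni0$ around $y_0$ into the concentric ball of half the radius. For nearby step-sizes, with $\omega$ unchanged, it still maps $U$ into $U$.

Finally, $f(\omega^nx)=\omega^{2n}f(x)$, so $g$ commutes with multiplication by $\omega^n$. Hence $g^{n\ell}(U)=\omega^{n\ell}G^\ell(U)\subset\omega^{n\ell}U$. Since $g$ is Lipschitz and fixes the origin, the iterates tend to zero uniformly on $U$.
\end{proof}

The two propositions give the threshold.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let Assumption~\ref{ass:step} hold.
\begin{enumerate}
\item If $\Delta>1$, then for every objective with $\alpha<1/L$, the initial points that converge to a $(\gamma,\delta)$-saddle form a set of measure zero.
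\item If $\Delta<1$, then for some objective with $\alpha<1/L$, this set contains a ball.
\end{enumerate}
In particular, for all sufficiently small $\alpha$, the first case holds if $\delta<\gamma/d$ and the second if $\delta>\gamma/d$.
\end{theorem}

\begin{proof}
For the first part we use the covering argument of \cite{pp17,lee}. Cover the $(\gamma,\delta)$-saddles by the interiors of countably many balls $\Omega_i$ as in Definition~\ref{def:saddle}. By Proposition~\ref{prop:escape}, the set $W_i$ of points whose orbits never leave $\Omega_i$ has measure zero. Every point converging to a $(\gamma,\delta)$-saddle lies in some $g^{-k}(W_i)$. These sets have measure zero because $g^{-1}$ is Lipschitz.

The second part is Proposition~\ref{prop:trap}. The last statement follows from $\log\Delta=\alpha d(\gamma-d\delta)+O(\alpha^2)$.
\end{proof}

Taking a union over rational $\gamma$ and small rational $\delta$ recovers the results of \cite{lee} for these two methods. The threshold is also visible among smooth functions.

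\begin{corollary}[Smooth objectives]\label{cor:smooth}
Under Assumption~\ref{ass:step}, let $\Delta<1$. There are balls $U\subset\Omega$ and a matrix $H$ with $\lambda_{\min}(H)=-\gamma$ such that the following holds. For every $N$, some smooth function with a strict saddle at the center of $\Omega$, and with $\norm{\nabla^2f-H}\le\delta$ on $\R^d$, keeps the first $N$ iterates from every point of $U$ inside $\Omega$.
\end{corollary}

\begin{proof}
In Proposition~\ref{prop:trap}, the orbits from $U$ stay in a ball $\Omega$ centered at the origin. Their first $N$ iterates stay away from the origin, since $g$ is a homeomorphism that fixes it. Deleting from \eqref{eq:bumps} all terms with sufficiently large $k$ makes $f$ smooth and leaves these iterates unchanged.
\end{proof}

Thus Proposition~\ref{prop:escape} gives an exponential escape rate when $\Delta>1$, while no uniform rate of any kind holds when $\Delta<1$.

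\subsection{One Objective for All Four Methods}

The saddle of Proposition~\ref{prop:trap} is tuned to one method and a short interval of step-sizes, and its basin may be thin. We remove these restrictions by placing infinitely many saddles along a valley that leads to the minimizer.

\begin{theorem}[Almost sure convergence to saddles]\label{thm:always}
Let $0<\delta\le\frac12$ and $d>2+\frac3{2\delta}$. There is a coercive, twice differentiable $f:\R^d\to\R$ with $-2I\preceq\nabla^2f\preceq3I$ and the following properties.
\begin{enumerate}
\item Its critical points are one global minimizer and countably many strict saddles. It is smooth at all other points.
\item At each saddle $x^*$, we have $\lambda_{\min}(\nabla^2f(x^*))=-1$, and $\norm{\nabla^2f(x)-\nabla^2f(x^*)}\le\delta$ for all $x$ near $x^*$.
\item Each of the four methods, with any ordered partition and any $\alpha\in(0,\frac12)$, converges to a strict saddle from every initial point whose last coordinate is nonzero.
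\end{enumerate}
\end{theorem}

The Hessian at the saddles will have a diagonal entry equal to $2$. So the range $\alpha<\frac12$ contains every step-size that the conditions of \cite{lee} allow for these methods.

Write $x=(w,s)\in\R^m\times\R$ with $m=d-1$, and call $\{w=0\}$ the axis. Until the end of the proof, we assume that the coordinate $s$ belongs to the last block. The matrix $J$ now refers to the induced method on the $w$ coordinates.

\paragraph{The loops.}
Let $H$ be the $m\times m$ diagonal matrix with entries equally spaced from $-1$ to $2$. The spacing is $3/(d-2)<2\delta$, and the spectrum is invariant under $\lambda\mapsto1-\lambda$. For $\lambda\in[-1,2]$ and $\alpha\in(0,\frac12)$,
\[
(1-\alpha\lambda)(1-\alpha(1-\lambda))\le(1-\alpha/2)^2<1,\qquad(1+\alpha\lambda)(1+\alpha(1-\lambda))\ge1+\alpha-2\alpha^2>1 .
\]
Hence $\det J(H)<1$ for every method, and Theorem~\ref{thm:loop} applies with $D=H$.

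Given a method and a step-size $\alpha_0$, take the resulting loop and replace $B(t)$ with $B(t/\alpha_0)$. By uniform continuity, there is a compact interval $\mathcal I\subset(0,\frac12)$, with $\alpha_0$ in its interior, such that
\begin{equation}\label{eq:robust}
\norm{J(B(t+(n-1)\alpha))\cdots J(B(t+\alpha))\,J(B(t))}\le\tfrac13\qquad(t\in\R,\ \alpha\in\mathcal I),
\end{equation}
where $J$ is taken at step-size $\alpha$. There are finitely many partitions, and for each method countably many such intervals cover $(0,\frac12)$. List these data as $(\text{method}_j,\mathcal I_j,B_j,n_j)$, $j\ge1$, repeating each entry infinitely often.

\paragraph{The valley.}
Let $z_j=100^{-j}$. Let $\nu:\R\to[0,1]$ be smooth, equal to one outside $(\frac34,\frac54)$, equal to $(t-1)^2$ near $t=1$, and positive for $t\ne1$. For parameters $\eps_j\in(0,1]$ to be chosen later, define an even function $\varphi$ by $\varphi(0)=0$ and
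\[
\varphi'(s)=\sigma se^{-1/s^2}\prod_{j\ge1}\nu\Bigl(\frac s{z_j}\Bigr)\Bigl[\eps_j+(1-\eps_j)\,\nu\Bigl(\frac s{8z_j}\Bigr)\Bigr],\qquad s>0 .
\]
At each $s$, at most one factor of the product differs from one. The derivatives of these factors grow only polynomially in $1/s$, so $\varphi$ is smooth on $\R$. Fix $\sigma>0$ so small that $|\varphi''|\le\frac14$ for all choices of the $\eps_j$. On $s>0$, the slope $\varphi'$ vanishes only at the points $z_j$, where the saddles will be. The parameter $\eps_j$ will delay the orbits near $8z_j$.

\begin{lemma}[Inserting a saddle]\label{lem:insert}
Fix $j$. Write $z=z_j$, $B=B_j$, $u=s-z$, $x^*=(0,z)$, and $\varphi'(s)=cu^2+O(|u|^3)$ with $c>0$. There is a function $h_j$, independent of the parameters $\eps_i$ and compactly supported in $\{|u|<z/4,\ |w|<z\}$, such that $F=\varphi(s)+\frac12|w|^2+h_j$ has the following properties on the slab $|u|\le z/4$.
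\begin{enumerate}
\item[(a)] $F$ is smooth except at $x^*$, where it is twice differentiable with Hessian $\diag(H,0)$. Near $x^*$ its Hessian is within $\delta$ of this matrix, and $-2I\preceq\nabla^2F\preceq3I$ throughout.
\item[(b)] $|\nabla h_j|\le z^2$, and $\nabla h_j=0$ on the axis.
\item[(c)] $\partial_sF\ge0$, and $x^*$ is the only critical point.
\item[(d)] Near $x^*$, $\partial_sF=cu^2+O(|u|^3+|w|^4)$. If moreover $u>0$ and $|w|\le u^4$, then $\nabla_wF=B(1/(cu))\,w+O(u|w|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose smooth functions $\chi,\chi_1,\chi_2$ with values in $[0,1]$ as follows:
\begin{itemize}
\item $\chi(u)=1$ for $|u|\le z/8$, and $\chi$ is supported in $|u|<z/4$;
\item $\chi_1=1$ on $(-\infty,1]$ and $\chi_1=0$ on $[2,\infty)$;
\item $\chi_2=0$ on $(-\infty,3]$ and $\chi_2=1$ on $[4,\infty]$.
\end{itemize}
Let $\eta(w)\ge0$ be smooth, supported in $|w|<z$, and equal to $|w|^4$ near zero. Take $\zeta$ from \eqref{eq:cutoff} with $\eps=1/32$. For small $r$, and then much smaller $\kappa$, set $h_j=h^{\mathrm{I}}+h^{\mathrm{II}}$, where
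\begin{align*}
h^{\mathrm{I}}&=\chi(u)\Bigl[\tfrac12\zeta(w/r)\,w^T(H-I)w+ru\,\eta(w)\Bigr],\\
h^{\mathrm{II}}&=\tfrac12\,\chi_1\Bigl(\frac u\kappa\Bigr)\chi_2\Bigl(\frac{\log|w|}{\log u}\Bigr)\,w^T\Bigl(B\Bigl(\frac1{cu}\Bigr)-H\Bigr)w\quad\text{for }0<u<2\kappa,
\end{align*}
and $h^{\mathrm{II}}=0$ for other $u$.

The function $h^{\mathrm{I}}$ is smooth, with gradient $O(r)$. By \eqref{eq:cutoff}, the Hessian of $\varphi+\frac12|w|^2+h^{\mathrm{I}}$ is within $\frac18+O(r)$ of $\diag(I+\chi\zeta\,(H-I),\varphi'')$, whose spectrum lies in $[-1,2]$. Near $x^*$ this function equals $\varphi+\frac12w^THw+ru|w|^4$.

The function $h^{\mathrm{II}}$ vanishes unless $|w|\le u^3$, and it is smooth away from $x^*$. Each derivative in $u$ costs a factor $O(u^{-2})$. The first and second $w$-derivatives of the factor $\chi_2$ are $O(|w|^{-1}/|\log u|)$ and $O(|w|^{-2}/|\log u|)$. With constants independent of $\kappa$, we obtain
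\begin{gather*}
\nabla_wh^{\mathrm{II}}=O(u^3),\qquad\partial_uh^{\mathrm{II}}=O(u^4),\qquad\partial_u\nabla_wh^{\mathrm{II}}=O(u),\qquad\partial_u^2h^{\mathrm{II}}=O(u^2),\\
\nabla_w^2h^{\mathrm{II}}=\chi_1\chi_2\,(B-H)+O(1/|\log u|).
\end{gather*}
So $h^{\mathrm{II}}$ is twice differentiable at $x^*$, with zero Hessian. Since $\max_t\norm{B(t)-H}<\delta$, we also have $\sup\|\nabla^2h^{\mathrm{II}}\|<\delta$ for small $\kappa$. These facts give (a), (b) and (d).

For (c), first let $z/8\le|u|\le z/4$. There $\varphi'$ is bounded below by a positive constant, so $\partial_sF>0$ for small $r$. For $|u|\le z/8$ and small $\kappa$,
\[
\partial_sF=\varphi'(s)+r\eta(w)+\partial_uh^{\mathrm{II}}\ge\tfrac12\varphi'(s)+r\eta(w).
\]
A critical point must therefore have $u=0$ and $\eta(w)=0$. For small $r$, this means $w=0$ or $|w|>r$. In the second case $\nabla_wF=w\ne0$.
\end{proof}

We now define
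\[
f(w,s)=\varphi(s)+\tfrac12|w|^2+\sum_{j\ge1}h_j(w,|s|).
\]
The supports of the terms of the sum are disjoint and accumulate only at the origin. By (b), the gradient of the sum is $O(|x|^2)$, so $f$ is twice differentiable there too, with Hessian $\diag(I,0)$. The function $f$ is coercive, and its critical points are the origin and the saddles $(0,\pm z_j)$. Hence the origin is its global minimizer. This proves the Hessian bounds and the first two parts of Theorem~\ref{thm:always}.

By symmetry, it suffices to study orbits $(w_k,s_k)$ with $s_0>0$. By (b) and (c), $0\le\partial_sf\le s/2$ for $s\ge0$. For every method, and also for every single block update, it follows that
\begin{equation}\label{eq:monotone}
\tfrac34s_k\le s_{k+1}\le s_k .
\end{equation}

\begin{proposition}[Capture]\label{prop:capture}
For each $j$ there is $\varrho_j>0$, independent of the parameters $\eps_i$, such that the $j$th method in the list, with any $\alpha\in\mathcal I_j$, converges to $(0,z_j)$ from every point with $|w|\le\varrho_j$ and $2z_j\le s\le4z_j$.
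\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:insert}, and let $n=n_j$. All constants below are uniform over $\alpha\in\mathcal I_j$. We first show that, for small $\bar u$, the open set
\[
\cU=\{0<u<\bar u,\ |w|<u^5\}
\]
is attracted to $x^*$.

Recall that $\nabla_wf=0$ on the axis and that $-2I\preceq\nabla^2f\preceq3I$. Consequently, a gradient or block update multiplies both $|w|$ and the distance to $x^*$ by at most $5/2$, and a proximal step multiplies them by at most $(1-2\alpha)^{-1}$. Start in $\cU$, at a point with coordinates $w_0$ and $u_0$. All points visited during $n$ iterations are then within $O(u_0)$ of $x^*$ and have $|w|=O(u_0^5)$. By the first part of (d), they have $u=u_0+O(u_0^2)$. So they satisfy $u>0$ and $|w|\le u^4$, and (d) gives
\[
u_{k+1}=u_k-\alpha cu_k^2+O(u_0^3),\qquad w_{k+1}=J(B(t_k))\,w_k+O(u_0|w_0|),\qquad t_k=\frac1{cu_k}.
\]
Here we used that $s$ is updated in the last block. For proximal point, $B(t_{k+1})$ replaces $B(t_k)$.

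The first relation implies $t_{k+1}=t_k+\alpha+O(u_0)$. Since $B$ is Lipschitz, \eqref{eq:robust} yields
\[
|w_n|\le\bigl(\tfrac13+O(u_0)\bigr)|w_0|<\tfrac12u_0^5\le u_n^5,\qquad 0<u_n\le u_0-\tfrac12\alpha cu_0^2 .
\]
Thus $g^n(\cU)\subset\cU$, and every orbit from $\cU$ converges to $x^*$.

The axis is invariant. On it, the method is a strictly increasing scalar map that fixes $z$ and decreases every $s\in(z,4z]$. So every orbit from $\{0\}\times[2z,4z]$ enters $\cU$. Continuity in the initial point and in $\alpha$, together with compactness, gives $\varrho_j$ for one choice of the $\eps_i$. By \eqref{eq:monotone}, the captured orbits remain in $z\le s\le4z$, where $\nabla f$ does not depend on the $\eps_i$. The same $\varrho_j$ therefore serves for every choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:always}]
It remains to choose the $\eps_j$ and prove the third part. Fix $N_j$ with $(1+\min\mathcal I_j)^{-N_j}\le\varrho_j$. In the region $2z_j\le s\le20z_j$ we have $f=\varphi(s)+\frac12|w|^2$. There $s$ follows the scalar dynamics, and each step multiplies $w$ by $\mu(1)\le(1+\alpha)^{-1}$.

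If $\eps_j$ were zero, the increasing scalar map would fix $8z_j$, and orbits from $[10z_j,20z_j]$ would never pass this point. By continuity and compactness, we can fix $\eps_j>0$ so that, for the $j$th method and all $\alpha\in\mathcal I_j$, these orbits stay above $4z_j$ for at least $N_j$ steps.

Now fix a method, a step-size $\alpha\in(0,\frac12)$, and an initial point with $s_0>0$. A gradient or block update of length $\ell$ decreases $f$ by at least $(1/\alpha-3/2)\ell^2$, and a proximal step decreases it by at least $\ell^2/(2\alpha)$. Since $f$ is coercive, the orbit is bounded, the updates tend to zero, and every limit point is critical. All critical points lie on the axis, and $s_k$ is monotone by \eqref{eq:monotone}. Hence the orbit converges to a critical point.

Suppose that the limit is the origin. By \eqref{eq:monotone}, all $s_k$ are positive. Choose an entry $j$ of the list that has this method and has $\alpha\in\mathcal I_j$. Take $j$ so large that $s_0>20z_j$, and that $|w_k|\le1$ whenever $s_k\le20z_j$. By \eqref{eq:monotone}, the sequence $s_k$ visits $[10z_j,20z_j]$ and later visits $[2z_j,4z_j]$. At least $N_j$ steps separate these visits, so $|w|\le\varrho_j$ at the second one. Proposition~\ref{prop:capture} shows that the orbit converges to $(0,z_j)$, a contradiction. The limit is therefore a strict saddle.

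Finally, suppose that $s$ is not in the last block. After the first update of $s$, which keeps it positive, the run is a run of block coordinate descent for a cyclically shifted partition in which $s$ comes last. That run converges to a strict saddle, and so do its intermediate points.
\end{proof}

\begin{remark}
The order $1/d$ in Theorem~\ref{thm:always} is optimal. For $\gamma=1$, $\delta\le1/(2d)$ and $\alpha<\min\{1/2,1/L\}$, every factor of $\Delta$ exceeds one, so gradient descent and proximal point avoid all $(\gamma,\delta)$-saddles. The Hessian in our example has a discontinuity of order one at the minimizer, where the saddles accumulate. Theorem~\ref{thm:threshold} allows this, since it restricts the oscillation of the Hessian only at the saddles.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For gradient descent and proximal point with small steps, the continuity of the Hessian assumed in \cite{lee} can be weakened to any oscillation below $\gamma/d$, and to no larger constant. At a constant multiple of this level, four standard methods can converge to strict saddles almost surely, and choosing the constant step-size at random does not help. Some questions are left open.

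{\bf The boundary case.} Theorem~\ref{thm:threshold} does not decide the case $\Delta=1$.

{\bf Other methods.} For coordinate and block coordinate descent we proved failure at $\delta=O(\gamma/d)$, but no matching avoidance theorem. Their iteration matrices are not symmetric, so Lemma~\ref{lem:ineq} does not apply directly. For mirror descent, the threshold should also involve the Hessian of the mirror map.

{\bf Structured objectives.} The Hessians in our examples oscillate infinitely often along a ray, which cannot happen for a semialgebraic function. It would be interesting to know whether semialgebraic objectives admit a threshold that does not depend on the dimension.

\end{document}
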